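# Adaptive Queries under Log-Concave Priors: Exponential Savings in Labels, at Most a Linear Gain in Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear quantity is estimated from linear queries, adaptivity reduces the worst-case error on a symmetric convex set by at most a factor of two. Under a Gaussian prior it does not reduce the average error at all. We study the average error under the uniform distribution on a symmetric convex body, and more generally under a log-concave prior, with queries drawn from a prescribed pool. We show that no constant-factor bound holds. For estimating a sum from its terms, $n$ adaptive queries can beat every design of $N$ non-adaptive queries by a factor of order $\sqrt{n/\log N}$. We also prove two upper bounds that are independent of the dimension and hold for every pool, norm and log-concave prior. Some fixed design of $n$ queries is within a factor $O(n)$ of the adaptive error, and some fixed design of $(n/\varepsilon)^{O(n)}$ queries is within a factor $1+\varepsilon$. The number of non-adaptive labels needed to match $n$ adaptive ones up to a constant factor is therefore $\exp(n^{1+o(1)})$ for the hardest problems.

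## 1 Introduction

Many problems in Bayesian active learning have the form

$$
\text{estimate } SZ\in\mathcal Y \quad\text{from values } \langle a,Z\rangle \text{ with } a\in\mathcal A . \tag{1.1}
$$

The unknown $Z\in\mathbb R^d$ has a known prior $\mu$. The map $S$ is linear, and $(\mathcal Y,\|\cdot\|)$ is a finite-dimensional normed space. The Borel set $\mathcal A\subset\mathbb R^d$ is the pool of admissible queries. In linear regression, $Z$ is the parameter and $\mathcal A$ consists of the unlabeled inputs. In quadrature, $Z$ lists the values of a function, $\mathcal A$ consists of point evaluations, and $SZ$ is the integral.

**Definition 1.1 (Methods and errors).** An *adaptive method* with $n$ queries consists of Borel maps $a_k:\mathbb R^{k-1}\to\mathcal A$ and a Borel decoder $\phi:\mathbb R^n\to\mathcal Y$. Its *transcript* $Y=(Y_1,\dots,Y_n)$ and its error are
$$
Y_k=\langle a_k(Y_1,\dots,Y_{k-1}),Z\rangle,\qquad \mathbb E\|SZ-\phi(Y)\| .
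$$
The method is *non-adaptive* if all $a_k$ are constant, and *affine* if, in addition, $\phi$ is affine. We write $e_n^{\rm ad}\le e_n^{\rm non}\le e_n^{\rm aff}$ for the infima of the error over these classes, with at most $n$ queries.

Randomization changes none of these numbers, because the random seed can be fixed.

**Assumption 1.2 (Log-concave prior).** On its affine hull, $\mu$ has a density $e^{-V}$ with $V$ convex and possibly infinite.

This covers Gaussian and Laplace priors, their restrictions to convex constraints, and uniform distributions on convex bodies.

Two classical theorems say that adaptivity is of little use in (1.1). For the worst-case error on a symmetric convex set, it gains at most a factor of two [2, 13]. For the average error under a Gaussian prior, it gains nothing [22, 24]. We consider the average-case counterpart of the first theorem.

> *Can adaptivity gain more than a constant factor on average when the prior is uniform on a symmetric convex body, or log-concave? If so, how many non-adaptive queries does it take to compensate?*

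To our knowledge, neither question had been answered.

### 1.1 Challenges

**(i) The central section need not be typical.** The worst-case proof fixes the queries that are asked when every answer is zero. It then uses that the central section of a symmetric convex set has the largest diameter. An average error places no constraint on this single transcript.

**(ii) Addressing is a non-convex operation.** For arbitrary priors, adaptivity helps without limit. Let the target be $w_J$, where $J$ is a random index and $w_1,\dots,w_M$ are random signs. Two adaptive queries find it, whereas a fixed design needs order $M$ queries. This distribution is far from log-concave.

**(iii) Real answers branch infinitely often.** The next query may depend discontinuously on the previous answers. Rounding an answer can lead to a branch on which the method performs badly. It is therefore unclear whether any dimension-free number of fixed queries can imitate an adaptive method.

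| Setting | Largest error gain at budget $n$ | Fixed queries needed to come within a factor 2 |
|---|---|---|
| Worst case, symmetric convex set | at most $2$ | at most $n$ |
| Gaussian prior | $1$ | at most $n$ |
| Arbitrary prior, $n\ge2$ | unbounded | unbounded |
| **Log-concave prior (this paper)** | between $c\sqrt{n/\log n}$ and $Cn$ | between $e^{cn}$ and $e^{Cn\log n}$ |

*Table 1: The value of adaptivity for the least favorable pool. The last row is for large $n$.*

### 1.2 Contributions

We prove an *exponential separation* between adaptive and non-adaptive queries (Theorem 2.1). The prior is uniform on a symmetric convex body, the queries are coordinates, and the target is their sum.

We show that *adaptivity reduces the error by at most a factor $O(n)$* at equal budget (Theorem 2.4). For scalar targets the factor is $8(n+1)$, and an affine method achieves it.

We show that *$(Cn/\varepsilon)^{5n}$ fixed queries match any adaptive method* up to a factor $1+\varepsilon$ (Theorem 2.5). The separation is thus optimal up to a logarithmic factor in the exponent.

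**Scope of the results.** All statements concern the number of queries, and decoders may be computationally expensive. The upper bounds for general norms use the recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture [3, 6]. The separation and all results for scalar targets are independent of those preprints.

### 1.3 Relation to previous work

**Average-case analysis.** Wasilkowski and Woźniakowski [24] asked whether adaptivity can help on average. They showed that it cannot for orthogonally invariant measures on Hilbert spaces, which include the Gaussian ones. See [20, 22] for surveys. Gains are known under other priors, for instance on monotone functions [19] and on functions with singularities [23].

**Randomized worst-case analysis.** Heinrich [15] showed that adaptivity helps randomized methods on symmetric convex sets. Krieg, Novak and Ullrich [16, 17] bound the combined gain of adaptivity and randomization on convex sets by a factor of order $n$ when all linear functionals are admissible. These are the closest analogues of Theorem 2.4. They concern suprema over the input set, so a proof may select a convenient hard distribution. Here the prior is prescribed on both sides of the comparison, and the pool is arbitrary.

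**Transport of log-concave measures.** Proposition 2.2 uses the above-tangent argument of Cordero-Erausquin [9]. Controlling its remainder by an isoperimetric inequality follows [5, 10]. We apply this technique to parallel sections of a single measure. The coupling behind Theorem 2.5 is a quantized version of the Knothe–Rosenblatt coupling.

**Lower bounds.** Our construction combines the address function from decision-tree complexity with the standard representation of log-concave densities as limits of marginals of convex bodies [1]. To handle all decoders at once, we use that the risk in any metric is at least half the mean distance between two conditionally independent targets. This is the average kernel size bound of Gottschling, Gawlikowski and Caprio [14]. It also underlies Cover's nearest-neighbor bound [12].

### 1.4 Outline

Section 2 states the results and Section 3 gives two applications. Section 4 describes what remains open, and Section 5 concludes. Proofs follow the references, in Section 6.

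## 2 Main results

### 2.1 Problem formulation

Assumption 1.2 is in force throughout. The letters $c,C,c_0,C_1,\dots$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

We call $\mu$ *regular* if its density on $\mathbb R^d$ is $e^{-V}$, where $V$ is convex and smooth and each derivative of positive order is bounded. We call a method *reduced* if its queries are linearly independent along every transcript. Lemma 6.1 shows that it suffices to prove the upper bounds in this situation.

Let $\mu$ be regular, and let $A$ be a $k\times d$ matrix of rank $k$. Write $e^{-\alpha_A}$ for the density of $AZ$, and $\mu_{A,u}$ for the posterior on the section $\{z:Az=u\}$. Define
$$
r_A(u)=\inf_{b\in\mathcal Y}\int\|Sz-b\|\,d\mu_{A,u}(z),
$$
$$
B_A(u',u)=\alpha_A(u')-\alpha_A(u)-\langle\nabla\alpha_A(u),u'-u\rangle .
$$
The first quantity is the posterior risk. The second is the Bregman divergence of the convex function $\alpha_A$, and is nonnegative.

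For a reduced method, $A_y$ denotes the matrix of the queries asked along the transcript $y$. Each query is determined by the earlier answers. By induction on the number of queries, the posterior given $Y=y$ is therefore $\mu_{A_y,y}$. In particular, a method with error $e$ satisfies
$$
\mathbb E\,r_{A_Y}(Y)\le e. \tag{2.1}
$$

### 2.2 Exponential savings in labels

**Theorem 2.1 (Separation).** There is $c>0$ with the following property. For all integers $n$ and $N$ with $2\le N\le e^{cn}$, there are a dimension $d$ and an origin-symmetric convex body $K\subset\mathbb R^d$ such that the problem
$$
\mu=\operatorname{Unif}(K),\qquad \mathcal A=\text{the standard basis},\qquad Sz=z_1+\dots+z_d
$$
satisfies
$$
e_n^{\rm ad}\le2,\qquad e_N^{\rm non}\ge c\sqrt{n/\log N}.
$$

Two rounds of queries achieve the upper bound. The construction sums $k$ independent address functions. Each address is a point of a Euclidean ball, and it selects at most one of exponentially many caps. Their non-convexity is absorbed by separate convex penalties, so a single noise term of size one makes the joint law log-concave. The sum itself fluctuates on the scale $\sqrt k$.

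### 2.3 The error gain at equal budget

We first compare the posterior risks on two parallel sections.

**Proposition 2.2 (Parallel sections).** There is $C_1\ge1$ such that, for every regular prior and all $A,u,u'$,
$$
r_A(u')\le\Big(1+C_1\sqrt{B_A(u',u)}+C_1B_A(u',u)\Big)\,r_A(u).
$$

An adaptive method may select a design for which the observed answers are very unlikely. The next identity shows that it nevertheless cannot increase the mean radial slope of $\alpha_A$.

**Proposition 2.3 (Dilation identity).** For a regular prior and a reduced method with $n$ queries, put $P(y)=\langle\nabla\alpha_{A_y}(y),y\rangle$. Then $P(Y)$ is integrable and $\mathbb EP(Y)=n$.

Consequently, a typical transcript is within divergence $O(n)$ of fresh answers to the same queries. Its queries can then serve as a fixed design.

**Theorem 2.4 (At most linear gain).** For every problem (1.1) and every $n\ge1$,
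$$
e_n^{\rm non}\le Cn\,e_n^{\rm ad}.
$$
If $\mathcal Y=\mathbb R$, then $e_n^{\rm aff}\le8(n+1)\,e_n^{\rm ad}$.

### 2.4 Matching the adaptive error

**Theorem 2.5 (Non-adaptive simulation).** For every problem (1.1), every $n\ge1$ and every $\varepsilon\in(0,1]$,
$$
e_N^{\rm non}\le(1+\varepsilon)\,e_n^{\rm ad}\qquad\text{whenever }N\ge(Cn/\varepsilon)^{5n}.
$$

For $\lambda>1$, let $N_\lambda(n)$ be the least $N$ such that $e_N^{\rm non}\le\lambda e_n^{\rm ad}$ for all problems (1.1) with a log-concave prior. Theorems 2.1 and 2.5 give the following.

**Corollary 2.6 (Label complexity of removing adaptivity).** If $\lambda>1$ and $n\ge C\lambda^2$, then
$$
\frac{cn}{\lambda^2}\le\log N_\lambda(n)\le5n\log\frac{Cn}{\min\{1,\lambda-1\}} .
$$
The same bounds hold if only scalar targets and uniform priors on symmetric convex bodies are admitted.

## 3 Applications

### 3.1 Pool-based regression with noise

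Suppose that the pool is finite and each label is corrupted by fresh additive log-concave noise, independent of $Z$. Fix the largest budget $N$ under consideration. Append to $Z$ an independent noise coordinate $\xi_{a,i}$ for every $a\in\mathcal A$ and $i\le N$, and use the queries $\langle a,Z\rangle+\xi_{a,i}$. The enlarged prior is log-concave, and the enlarged problem is equivalent to the noisy one. Theorems 2.4 and 2.5 therefore hold with the same constants at every noise level.

### 3.2 A covariance bound for active learners

For a scalar target, let $\sigma_n^2$ be the infimum of the mean squared error over affine methods with $n$ queries. It depends only on the covariance of the prior. It is also the best posterior variance in the Gaussian model with that covariance.

**Corollary 3.1.** If $\mathcal Y=\mathbb R$, then
$$
\frac{\sigma_n}{32(n+1)}\le e_n^{\rm ad}\le\sigma_n .
$$

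A Gaussian design calculation thus gives a lower bound for every adaptive and nonlinear learner, under every log-concave prior with the same covariance.

## 4 Limitations & Future Work

First, the largest gain at equal budget is located only between $c\sqrt{n/\log n}$ and $Cn$. We do not determine its exponent.

Second, the two sides of Corollary 2.6 differ by a factor $\log n$ for fixed $\lambda$. This factor arises because the simulation resolves every answer into polynomially many bins.

Third, the body in Theorem 2.1 is built for the separation and has very large dimension. It would be useful to know the gain for specific shape constraints, such as monotonicity or convexity, under their uniform priors.

## 5 Conclusion

The factor-two theorem for symmetric convex sets has no average-case analogue, even if the non-adaptive method receives subexponentially many queries. Log-concavity still limits adaptivity in a dimension-free way. The gain in error is at most linear in the budget $n$, and $\exp(O(n\log n))$ fixed queries reduce it to any prescribed constant above one.

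## 6 Proofs

Log-concavity is preserved by products and affine images [21], and log-concave densities decay at least exponentially. We use four further facts.

**(F1)** If $f$ is a log-concave density on $\mathbb R$ with standard deviation $\sigma$, then for every $b\in\mathbb R$,
$$
\sigma\le\frac1{\|f\|_\infty}\le4\int|t-b|f(t)\,dt .
$$
The first inequality is [18, Lemma 5.5]. The second holds for every bounded density, with the uniform density as the extreme case.

**(F2)** Let $f$ be a regular density on $\mathbb R$ with distribution function $F$. Its *profile* $I=f\circ F^{-1}$ vanishes at $0$ and $1$. It is concave, since $I'=(\log f)'\circ F^{-1}$. In particular, $\|f\|_\infty\le2f(t_0)$ at the median $t_0$.

**(F3)** For every log-concave vector $X$ and every norm, $\mathbb E\|X\|^2\le C(\mathbb E\|X\|)^2$. This is Borell's lemma [8], and it does not require $X$ to be centered.

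**(F4)** If $X$ is log-concave with identity covariance, and $g$ is smooth with $g(X)$ integrable, then
$$
\mathbb E|g(X)-\mathbb Eg(X)|\le C\,\mathbb E|\nabla g(X)| .
$$
This is the KLS theorem [3, 6] in its equivalent Cheeger form. In dimension one it is classical [7].

If $W\in\mathbb R^k$ has a regular density $e^{-\beta}$, integration by parts gives $\mathbb E\langle\nabla\beta(W),W-w\rangle=k$ for every fixed $w$. Taking for $w$ a minimizer of $\beta$ and using convexity, we obtain
$$
\mathbb E\beta(W)-\min\beta\le k. \tag{6.1}
$$
If $e^{-\alpha(u)}=\int e^{-\beta(u,x)}dx$, differentiation under the integral shows that this marginal is regular and that
$$
\nabla\alpha(u)=\int\nabla_u\beta(u,x)\,e^{\alpha(u)-\beta(u,x)}\,dx. \tag{6.2}
$$

**Lemma 6.1 (Reduction).** It suffices to prove Theorems 2.4 and 2.5 for centered regular priors, with $e_n^{\rm ad}$ replaced by the error $e$ of an arbitrary reduced method.

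*Proof.* Translations change the answers and the target by known constants. We may therefore restrict to the affine hull of $\mu$, and center any prior when needed.

Take $V$ lower semicontinuous, with $V(z)\ge\gamma|z|-\gamma'$ for some $\gamma>0$. For $L\ge\gamma$, the function
$$
V_L(z)=\inf_x\{V(x)+L|z-x|\}
$$
is convex and $L$-Lipschitz, and it obeys the same lower bound. It increases to $V$ as $L\to\infty$. Convolving it with a smooth probability density supported in a ball of radius $L^{-2}$ about the origin changes it by at most $1/L$.

After normalization, this gives regular priors $\mu_L$. Their densities converge pointwise to that of $\mu$ under a common exponential envelope, and $\mu\le(1+o(1))\mu_L$. The last inequality shows that the error of any method under $\mu$ is at most $1+o(1)$ times its error under $\mu_L$.

Conversely, bounded decoders suffice in the definition of $e_n^{\rm ad}(\mu)$, as one sees by replacing $\phi$ with $\phi\mathbf 1_{\{\|\phi\|\le R\}}$ and letting $R\to\infty$. For a bounded decoder, the error under $\mu_L$ converges to the error under $\mu$. Hence $\limsup_L e_n^{\rm ad}(\mu_L)\le e_n^{\rm ad}(\mu)$, and both theorems pass from $\mu_L$ to $\mu$.

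Finally, fix a basis of $\operatorname{span}\mathcal A$ contained in $\mathcal A$. If it has fewer than $n$ elements, reading it is optimal and we decrease $n$ to its size. The case of an empty basis is trivial. Otherwise, whenever a requested query lies in the span of those already asked, compute its answer, and ask instead the first basis element outside that span. The resulting method is reduced and has the same error. ∎

### 6.1 Proof of Theorem 2.1

**Step 1: Exponentially many caps.** Let $\ell\ge12$, and let $U$ be uniform on the unit sphere of $\mathbb R^\ell$. Put
$$
q=\mathbb P(|U_1|\ge1/2),\qquad M=\lfloor1/(2q)\rfloor .
$$
The cap estimate [4, Lemma 2.2] gives $q\le2e^{-\ell/8}<1/2$, so $1/4\le Mq\le1/2$. For unit vectors $u_1,\dots,u_M$, define the even convex functions
$$
s_j(x)=\ell\,\big(|\langle u_j,x\rangle|-\tfrac12\big)_+ .
$$
Let $E$ be the set of points in the unit ball at which exactly one $s_j$ is positive, with value in $[3/2,2]$. We claim that the $u_j$ can be chosen so that $E$ has uniform probability at least $e^{-6}/64$.

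The density $g$ of $|U_1|$ satisfies $(\log g)'(\tau)=-(\ell-3)\tau/(1-\tau^2)$. This is at most $-\ell/2$ on $[1/2,1)$, and at least $-2\ell$ on $[1/2,3/4]$. Therefore
$$
q\le\frac{2g(1/2)}\ell,\qquad g\ge e^{-6}g(1/2)\ \text{ on }\Big[\frac12,\frac12+\frac3\ell\Big].
$$
Choose the $u_j$ independently and uniformly, and fix $x$ with $1-1/\ell\le|x|\le1$. The condition $s_j(x)\in[3/2,2]$ says that $|\langle u_j,x/|x|\rangle|$ lies in a certain subinterval of $[1/2,1/2+3/\ell]$ of length at least $1/(2\ell)$. It thus has probability at least $e^{-6}q/4$. Also $\mathbb P(s_j(x)>0)\le q$. Hence
$$
\mathbb P(x\in E)\ge M\cdot\frac{e^{-6}q}{4}\,(1-q)^{M-1}\ge\frac{e^{-6}}{32}.
$$
Such points $x$ fill at least half of the ball, so the claim follows by Fubini's theorem. We fix the vectors $u_j$ accordingly.

**Step 2: One address function.** Consider the symmetric convex set
$$
\Omega=\Big\{(x,w)\in\mathbb R^\ell\times[-1,1]^M:\ |x|\le1,\ \sum_js_j(x)\le2\Big\}.
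$$
On $\Omega$, define
$$
W(x,w)=2\sum_j\big(s_j(x)^2+w_j^2\big),\qquad h(x,w)=\sum_j\big(s_j(x)-1\big)_+^2\,w_j .
$$
The function $W$ is even and $h$ is odd. At most one index has $s_j(x)>1$, so $h$ can be evaluated by reading $x$ and then one coordinate of $w$.

Both $W+h$ and $W-h$ are convex. To see this, consider
$$
f_\pm(s,w)=2s^2+2w^2\pm(s-1)_+^2w\qquad\text{on }[0,2]\times[-1,1].
$$
These functions are $C^1$ and nondecreasing in $s$. Their Hessian is $4\,\mathrm{Id}$ for $s<1$, and for $s>1$ it is
$$
\begin{pmatrix}4\pm2w&\pm2(s-1)\\ \pm2(s-1)&4\end{pmatrix}\succeq0 .
$$
So $f_\pm$ is convex. Since $s_j$ is convex and $f_\pm$ is nondecreasing in $s$, each $f_\pm(s_j(x),w_j)$ is convex. Their sum is $W\pm h$.

Give $(x,w)$ the density proportional to $e^{-W}\mathbf 1_\Omega$. Then $x,w_1,\dots,w_M$ are independent, and each $w_j$ is log-concave with a universal variance $v_0>0$. Relative to the uniform law on the ball, $x$ has weight
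$$
e^{-2\sum_js_j(x)^2}\,\mathbf 1_{\{\sum_js_j(x)\le2\}} .
$$
This weight is at most one, and it is at least $e^{-8}$ on $E$. It equals one where all $s_j$ vanish, a set of uniform probability at least $1-Mq\ge1/2$. Its mean therefore lies in $[1/2,1]$, and
$$
\mathbb P(x\in E)\ge c_0:=e^{-14}/64,\qquad\mathbb P(s_j(x)>0)\le2q\le4e^{-\ell/8}. \tag{6.3}
$$

**Step 3: A sum of address functions.** Take the smallest $\ell\ge12$ with $4Ne^{-\ell/8}\le c_0/2$, and put $k=\lfloor n/(\ell+1)\rfloor$. Then $\ell\le C\log N$. If the constant in the theorem is small enough, we have $k\ge1$ and $k\ge cn/\log N$. On $\Omega^k\times\mathbb R$, define
$$
V=\sum_{b=1}^kW(x^b,w^b)+\Big|t-\sum_{b=1}^kh(x^b,w^b)\Big| .
$$
This function is even and nonnegative. It is convex, being the maximum of $\sum_b(W-h)(x^b,w^b)+t$ and $\sum_b(W+h)(x^b,w^b)-t$.

Under the law $\nu$ with density proportional to $e^{-V}$, the blocks are independent copies of the pair from Step 2. Moreover,
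$$
t=\sum_bh(x^b,w^b)+\xi ,
$$
where $\xi$ is an independent Laplace variable with $\mathbb E|\xi|=1$. Call the coordinates of the $x^b$ and $w^b$ *visible*. Reading all $x^b$, and then one coordinate of each $w^b$, estimates $t$ with mean error one. This takes $k(\ell+1)\le n$ queries.

**Step 4: Every fixed design fails.** Fix at most $N$ visible coordinates, and reveal all the $x^b$ in addition. Call block $b$ *missed* if $x^b\in E$ and the coordinate $w_j^b$ with $s_j(x^b)>0$ is not queried. By (6.3), each block is missed with probability at least $c_0/2$. The number $\Gamma\le k$ of missed blocks therefore satisfies
$$
\mathbb P(\Gamma\ge c_0k/4)\ge c_0/4 .
$$
In a missed block, an unobserved $w_j^b$ enters $t$ with coefficient at least $1/4$. Given the revealed data, $t$ is thus log-concave with variance at least $v=v_0\Gamma/16$. Let $t'$ be a conditionally independent copy. By (F1), the conditional density of $t$ is at most $v^{-1/2}$. Hence $|t-t'|\ge\sqrt v/4$ with conditional probability at least $1/2$.

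We apply the pairwise bound [12, 14] to the bounded metric $\rho(t,t')=\min\{|t-t'|,\sqrt k\}$. For every estimator $\hat t$ based on the data, the triangle inequality gives
$$
\mathbb E\rho(t,\hat t)=\tfrac12\mathbb E\big[\rho(t,\hat t)+\rho(t',\hat t)\big]\ge\tfrac12\mathbb E\rho(t,t')\ge c_1\sqrt k. \tag{6.4}
$$

**Step 5: A uniform prior.** Write $\zeta$ for the vector of all variables in Step 3. For a large integer $p$, the set
$$
K_p=\{(\zeta,\eta):\ \zeta\in\Omega^k\times\mathbb R,\ \eta\in\mathbb R^p,\ |\eta|\le1-V(\zeta)/p\}
$$
is an origin-symmetric convex body. Under its uniform law, the marginal $\nu_p$ of $\zeta$ has density proportional to $(1-V/p)_+^p$. This function is at most $e^{-V}$ and converges to it. So $\nu_p\le(1+o(1))\nu$, and $\nu_p\to\nu$ in total variation.

Fix $p$ so large that the adaptive error is at most $2$, and that the left side of (6.4) is at least $c_1\sqrt k/2$ under $\nu_p$ for all designs and estimators. The latter is possible because $\rho\le\sqrt k$.

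**Step 6: Coordinate queries and a sum as target.** Replace the coordinate $t$ by $t$ minus the sum of all other coordinates. The sum of all coordinates is now the original $t$.

There remain $p+1$ coordinates that are not visible. Replace each such coordinate $\tau$ by the $N+1$ additive shares
$$
R\theta_1,\ \dots,\ R\theta_N,\ \tau-R(\theta_1+\dots+\theta_N),
$$
where the $\theta_i$ are fresh independent variables, uniform on $[-1,1]$. The resulting vector is uniform on an invertible linear image $K$ of the product of $K_p$ and a cube. Thus $K$ is an origin-symmetric convex body. The coordinates sum to $t$, and the adaptive method is unaffected.

A design of $N$ coordinates omits at least one share of every $\tau$. If it omits the last share, the observed shares do not involve $\tau$. Otherwise, given $\tau$ and all $\theta_i$ except an omitted one, the last share is uniform on an interval of length $2R$. Replacing $\tau$ by zero changes this law by at most $|\tau|/(2R)$ in total variation.

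Since $K_p$ is bounded, the observed shares can be replaced by variables independent of $(\zeta,\eta)$ at a total variation cost that tends to zero as $R\to\infty$, uniformly over designs. Independent variables only randomize the estimator. For large $R$ we conclude that $e_N^{\rm non}\ge c_1\sqrt k/4$. ∎

### 6.2 Proof of Proposition 2.2

Use linear coordinates $z=(u,x)$ with $u=Az$, and write $\alpha=\alpha_A$ and $B=B_A(u',u)$. If the sections are points, both risks vanish. Otherwise, choose the coordinates so that $X\sim\mu_{A,u}$ has identity covariance.

Let $T$ be the Brenier map from $\mu_{A,u}$ to $\mu_{A,u'}$ in the variable $x$. Both densities are smooth and positive on the whole space. Hence $T$ is a smooth diffeomorphism whose Jacobian $DT$ is symmetric and positive definite [11].

**Step 1: The Jacobian is close to the identity.** The change of variables formula and the convexity of $V$ give
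$$
\begin{aligned}
\log\det DT(x)&=V(u',Tx)-V(u,x)-\alpha(u')+\alpha(u)\\
&\ge\langle\nabla_uV(u,x),u'-u\rangle+\langle\nabla_xV(u,x),Tx-x\rangle-\alpha(u')+\alpha(u).
\end{aligned}
$$
Integration by parts yields
$$
\mathbb E\langle\nabla_xV(u,X),TX-X\rangle=\mathbb E\operatorname{tr}(DT(X)-\mathrm{Id}).
$$
Increasing smooth cutoffs justify this, since $\nabla V$ is bounded, $TX-X$ is integrable, and $\operatorname{tr}DT\ge0$. Let $\lambda_i$ be the eigenvalues of $DT(X)$. Together with (6.2), we obtain
$$
\mathbb E\Phi\le B,\qquad\text{where }\Phi=\sum_i(\lambda_i-1-\log\lambda_i).
$$
For $\lambda>0$ we have $\lambda-1-\log\lambda\ge\frac14\min\{|\lambda-1|,(\lambda-1)^2\}$. The Frobenius norm therefore satisfies $\|DT(X)-\mathrm{Id}\|_F\le2\sqrt\Phi+4\Phi$, and
$$
\mathbb E\|DT(X)-\mathrm{Id}\|_F\le2\sqrt B+4B .
$$

**Step 2: The map is close to a translation.** Put $\Delta(x)=Tx-x-\mathbb E(TX-X)$. Apply (F4) to $\langle G,\Delta(\cdot)\rangle$, and average over a standard Gaussian vector $G$. Since $\mathbb E|\langle G,v\rangle|=\sqrt{2/\pi}\,|v|$ and $\mathbb E|MG|\le\|M\|_F$ for every vector $v$ and matrix $M$, this gives
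$$
\mathbb E|\Delta(X)|\le C(\sqrt B+B).
$$

**Step 3: Comparison of the risks.** Let $S_0x=S(0,x)$. The vectors $S(u',TX)$ and $S(u,X)+S_0\Delta(X)$ differ by a constant. Thus
$$
r_A(u')\le r_A(u)+\|S_0\|\,\mathbb E|\Delta(X)| .
$$
Because $X$ has identity covariance, $\|S_0\|$ is the largest standard deviation of $\psi(S(u,X))$ over functionals $\psi$ of dual norm at most one. By (F1), each such standard deviation is at most
$$
4\inf_b\mathbb E|\psi(S(u,X)-b)|\le4r_A(u).
$$
The proposition follows.

If $\mathcal Y=\mathbb R$, either $SZ$ is determined by $AZ$, or the argument can be run on the marginal law of $(AZ,SZ)$. This leaves $r_A$ and $B_A$ unchanged and uses (F4) only in dimension one. ∎

### 6.3 Proof of Proposition 2.3

The variable $\langle\nabla V(Z),Z\rangle$ is integrable and has mean $d$. It is unchanged by linear changes of coordinates. For a fixed matrix $A$ of rank $n$, use coordinates $(u,x)$ with $u=Az$. Formula (6.2) and integration by parts in $x$ give
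$$
\int\langle\nabla V(z),z\rangle\,d\mu_{A,u}(z)=\langle\nabla\alpha_A(u),u\rangle+d-n .
$$
The posterior given $Y$ is $\mu_{A_Y,Y}$. Hence
$$
P(Y)=\mathbb E\big[\langle\nabla V(Z),Z\rangle\mid Y\big]-(d-n),
$$
and taking expectations proves the claim. ∎

### 6.4 Proof of Theorem 2.4

By Lemma 6.1, we consider a centered regular prior and a reduced method with error $e$.

**Step 1: Scalar targets.** Fix a transcript $y$, and write $A=A_y$ and $\alpha=\alpha_A$. If $S$ lies in the row span of $A$, then $e_n^{\rm aff}=0$. Otherwise, $(AZ,SZ)$ has a regular density $e^{-\beta}$ on $\mathbb R^{n+1}$. Let $f(t)=e^{\alpha(y)-\beta(y,t)}$ be the posterior density of the target, and let $t_0$ be its median. For $w'=(u',t')$, put
$$
Q(w',t)=\beta(w')-\beta(y,t)-\langle\nabla\beta(y,t),w'-(y,t)\rangle\ge0 .
$$
Integrate this against $\operatorname{sgn}(t-t_0)f(t)$. The term $\beta(w')$ cancels because $t_0$ is the median. Since $f\,\partial_t\beta(y,\cdot)=-f'$, the coefficient of $t'$ is $-2f(t_0)$. The integral therefore equals $-2f(t_0)\,(t'-L(u'))$ for an affine function $L$. As $Q\ge0$, it follows that
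$$
\begin{aligned}
2f(t_0)\,|t'-L(u')|&\le\int Q(w',t)f(t)\,dt\\
&=\beta(w')-\int\beta(y,t)f(t)\,dt-\langle\nabla\alpha(y),u'-y\rangle+1 .
\end{aligned}
$$
Now set $w'=(AZ,SZ)$ with $Z\sim\mu$, keeping $y$ fixed. By (6.1) and $\mathbb EZ=0$,
$$
2f(t_0)\,\mathbb E|SZ-L(AZ)|\le n+2+P(y).
$$
In particular, the right side is nonnegative. By (F1) and (F2), $1/(2f(t_0))\le4r_A(y)$. Thus every transcript satisfies
$$
e_n^{\rm aff}\le4\,r_{A_y}(y)\,\big(n+2+P(y)\big).
$$
Take square roots and average over $y=Y$. The Cauchy–Schwarz inequality, (2.1) and Proposition 2.3 give $e_n^{\rm aff}\le4e\,(2n+2)$.

**Step 2: Selecting a design for a general norm.** Put
$$
b(y)=\int B_{A_y}(A_yz,y)\,d\mu(z)\ge0 .
$$
By (6.1) and $\mathbb EZ=0$, we have $b(y)\le n+P(y)$, so $\mathbb Eb(Y)\le2n$. Markov's inequality and (2.1) provide a transcript $y$ with
$$
r_{A_y}(y)\le3e,\qquad b(y)\le6n .
$$
Fix it, and let $A_0=A_y$ and $U=A_0Z$.

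**Step 3: A second moment bound.** Write $B_{A_0}(u,y)=g(u)-L(u)$, where $g=\alpha_{A_0}-\min\alpha_{A_0}$ and $L$ is affine. If $u_*$ minimizes $g$, then $g((u+u_*)/2)\le g(u)/2$. Hence $\int e^{-g/2}\le2^n\int e^{-g}$, that is, $\mathbb Ee^{g(U)/2}\le2^n$. This implies $\mathbb Eg(U)^2\le Cn^2$.

Also $\mathbb E|L(U)|\le\mathbb Eg(U)+b(y)\le7n$, so (F3) gives $\mathbb EL(U)^2\le Cn^2$. Therefore $\mathbb EB_{A_0}(U,y)^2\le Cn^2$, and Proposition 2.2 yields $\mathbb E\,r_{A_0}(U)^2\le Cn^2e^2$.

Let $\phi_0$ be a Bayes decoder for the design $A_0$. Applying (F3) conditionally on $U$, we obtain
$$
\big(\mathbb E\|SZ-\phi_0(A_0Z)\|^2\big)^{1/2}\le C_2\,n\,e. \tag{6.5}
$$
This proves $e_n^{\rm non}\le C_2ne$. ∎

### 6.5 Proof of Theorem 2.5

Again consider a centered regular prior and a reduced method with error $e$. Fix an integer $m\ge4$.

**Step 1: A simulation with finitely many branches.** We feed the method simulated answers $Y_k$ while recording the true answers $Y_k'$. Let $\omega_1,\dots,\omega_n$ be uniform on $(0,1)$, independent of each other and of $Z$. In round $k$, ask the query $a=a_k(Y_{<k})$ and observe $Y_k'=\langle a,Z\rangle$.

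Let $A$ be the matrix of the earlier queries. Let $f$ be the density of $\langle a,\cdot\rangle$ under $\mu_{A,Y_{<k}}$, and let $g$ be its density under $\mu_{A,Y'_{<k}}$. Denote their distribution functions by $F$ and $G$. Define
$$
i_k=\lceil m\,G(Y_k')\rceil,\qquad Y_k=F^{-1}\Big(\frac{i_k-1+\omega_k}m\Big).
$$
Thus the simulated and true answers lie in corresponding quantile bins.

Put $\mathcal G_k=\sigma(\omega_{\le k},Y'_{\le k})$. Given $\mathcal G_{k-1}$, the law of $Z$ is $\mu_{A,Y'_{<k}}$. Hence $Y_k'$ has density $g$, the index $i_k$ is uniform on $\{1,\dots,m\}$, and $Y_k$ has density $f$. It follows that $Y$ has the law of the original transcript, so (2.1) holds for it. Given $\mathcal G_n$, the law of $Z$ is $\mu_{A_Y,Y'}$.

For fixed $\omega$, the $k$-th query depends only on $i_1,\dots,i_{k-1}$. At most $m^n$ different queries can therefore occur, and all of them can be asked in advance.

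**Step 2: Growth of the divergence.** Let $D_k$ be the divergence $B(Y'_{\le k},Y_{\le k})$ for the matrix of the first $k$ queries, with $D_0=0$. Condition on $\mathcal G_{k-1}$, and write
$$
u=Y_{<k},\quad u'=Y'_{<k},\quad v=Y_k,\quad v'=Y'_k .
$$
Let $e^{-\alpha}$ and $e^{-\beta}$ be the prior densities of the images under the first $k-1$ and the first $k$ queries, which are now fixed. Then $f=e^{\alpha(u)-\beta(u,\cdot)}$ and $g=e^{\alpha(u')-\beta(u',\cdot)}$. By definition,
$$
D_k=\beta(u',v')-\beta(u,v)-\langle\nabla_u\beta(u,v),u'-u\rangle-\partial_v\beta(u,v)\,(v'-v).
$$
Let $I=f\circ F^{-1}$ and $J=g\circ G^{-1}$ be the profiles. We have
$$
\mathbb E\beta(u,v)=\alpha(u)-\int_0^1\log I,\qquad\mathbb E\beta(u',v')=\alpha(u')-\int_0^1\log J .
$$
Using (6.2) and $\mathbb E[v\,\partial_v\beta(u,v)]=1$, we get
$$
\mathbb ED_k=D_{k-1}+1+\int_0^1\log\frac IJ-\mathbb E[v'\,\partial_v\beta(u,v)]. \tag{6.6}
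$$

Given $i_k=i$, the variables $v$ and $v'$ are independent. Since $\partial_v\beta(u,v)=-I'(F(v))$, the conditional means are
$$
\mathbb E[\partial_v\beta(u,v)\mid i]=m\Big(I\big(\tfrac{i-1}m\big)-I\big(\tfrac im\big)\Big),\qquad
\gamma_i:=\mathbb E[v'\mid i]=m\int_{(i-1)/m}^{i/m}G^{-1}.
$$
Because $(G^{-1})'=1/J$, Fubini's theorem gives
$$
\gamma_{i+1}-\gamma_i=\int_0^1\frac{(1-|mq-i|)_+}{J(q)}\,dq .
$$
Let $\hat I$ be the piecewise linear interpolant of $I$ at the points $i/m$. Summation by parts, with $I(0)=I(1)=0$, yields
$$
\mathbb E[v'\,\partial_v\beta(u,v)]=\sum_{i=1}^{m-1}I\big(\tfrac im\big)(\gamma_{i+1}-\gamma_i)=\int_0^1\frac{\hat I}J\ge1+\int_0^1\log\frac{\hat I}J .
$$
When we substitute this into (6.6), the profile $J$ cancels:
$$
\mathbb E[D_k\mid\mathcal G_{k-1}]\le D_{k-1}+\int_0^1\log\frac I{\hat I}. \tag{6.7}
$$

**Step 3: The interpolation error.** For $q\in(0,1)$, put $x=\min\{q,1-q\}$. Since $I$ is concave and nonnegative, $I(q')\ge(1-|q'-q|/x)\,I(q)$ for all $q'\in[0,1]$. Hence
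$$
\hat I(q)\ge\Big(1-\frac1{mx}\Big)I(q).
$$
For $x\ge2/m$, this gives $\log(I(q)/\hat I(q))\le2/(mx)$.

At $q=1/2$ it gives $\max\hat I\ge I(1/2)/2\ge\frac14\max I$. The function $\hat I$ is also concave, so $\hat I(q)\ge x\max\hat I$. Thus $\log(I(q)/\hat I(q))\le\log(4/x)$ for all $q$. Combining the two bounds,
$$
\int_0^1\log\frac I{\hat I}\le2\int_0^{2/m}\log\frac4x\,dx+2\int_{2/m}^{1/2}\frac2{mx}\,dx\le\frac{10\log m}m .
$$
The variables $D_k$ are nonnegative, so we may iterate (6.7). We obtain
$$
\mathbb ED_n\le\frac{10\,n\log m}m. \tag{6.8}
$$

**Step 4: The non-adaptive method.** Put $\delta=(\varepsilon/(4C_1))^2$. For fixed $\omega$, ask all queries that can occur in Step 1, together with the $n$ queries of the design $A_0$ from (6.5). Then run the simulation on the stored answers. If $D_n\le\delta$, output a Bayes estimate for $\mu_{A_Y,Y'}$. Otherwise, output $\phi_0(A_0Z)$.

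The event $\{D_n\le\delta\}$ is $\mathcal G_n$-measurable. By Proposition 2.2 and (2.1), its contribution to the error, averaged over $\omega$, is
$$
\mathbb E\big[r_{A_Y}(Y')\,\mathbf 1_{\{D_n\le\delta\}}\big]\le(1+2C_1\sqrt\delta)\,\mathbb E\,r_{A_Y}(Y)\le\Big(1+\frac\varepsilon2\Big)e .
$$
By the Cauchy–Schwarz inequality, (6.5), (6.8) and Markov's inequality, the complementary event contributes at most
$$
C_2\,n\,e\,\Big(\frac{10\,n\log m}{m\,\delta}\Big)^{1/2}.
$$
Take $m=\lceil(C_3n/\varepsilon)^5\rceil$. Since $(\log m)/m\le5m^{-4/5}$, the last expression is at most $\varepsilon e/2$ for a sufficiently large $C_3$.

Some value of $\omega$ therefore gives a non-adaptive method with error at most $(1+\varepsilon)e$. It uses at most $m^n+n\le(Cn/\varepsilon)^{5n}$ queries. ∎

### 6.6 Proofs of Corollaries 2.6 and 3.1

For Corollary 2.6, apply Theorem 2.1 with $N=\lfloor\exp(c'n/\lambda^2)\rfloor$, where $c'$ is a sufficiently small constant. The hypothesis $n\ge C\lambda^2$ ensures $N\ge2$. The theorem gives $e_N^{\rm non}>2\lambda\ge\lambda e_n^{\rm ad}$, so $N_\lambda(n)>N$. The upper bound is Theorem 2.5 with $\varepsilon=\min\{1,\lambda-1\}$.

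For Corollary 3.1, the residual of an affine method is log-concave and has standard deviation at least $\sigma_n$. By (F1), $e_n^{\rm aff}\ge\sigma_n/4$, and Theorem 2.4 gives the lower bound. The upper bound follows from $e_n^{\rm ad}\le e_n^{\rm aff}$ and the Cauchy–Schwarz inequality. ∎
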